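\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}_1}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmL}{\mathrm{L}}
\newcommand{\hX}{\hat{X}}
\newcommand{\hx}{\hat{x}}
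\newcommand{\tX}{\tilde{X}}

\begin{document}

\title{The Exact Maximal Leakage Region for Successive Refinement of the Shannon Cipher System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the normalized maximal leakage region of the successive refinement Shannon cipher system, for which Wu, Bai and Zhou stated inner and outer bounds with two layers. We assume a memoryless source on a finite alphabet, a zero-distortion reproduction for every source letter, and message rates that are strictly sufficient for the reliability target. Under an exponential constraint on the joint excess-distortion probability, we give a single-letter region for all key rates and any fixed number of layers. Independent keys may be assigned to the encoders in any pattern, provided that each decoder holds the keys behind the messages it receives. The region describes the leakage of all subsets of messages simultaneously. With two layers it need not be a quadrant. The earlier outer bound is not tight, and the earlier inner bound can both omit achievable points and contain unachievable ones. We also find the region under expected distortion with positive distortion levels, and both regions for encoders that share randomness. Finally, for encoders without shared randomness, we prove a one-shot equivalence between ciphers and keyless layered codes that holds for every source. For discrete memoryless sources it gives bounds that match to within $O(\log n)$ bits at blocklength $n$ and, under smoothness and positive-variance conditions, the second-order term of the optimal leakage.
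\end{abstract}

\begin{IEEEkeywords}
Maximal leakage, Shannon cipher system, successive refinement, rate-distortion, second-order asymptotics
\end{IEEEkeywords}

\section{Introduction}
In the Shannon cipher system (SCS)~\cite{shannon}, a sender and a receiver use a common key to protect a message that an eavesdropper, Eve, reads in full. When the key is too short for perfect secrecy, one has to quantify what Eve learns. Yamamoto~\cite{yamamoto} and Schieler and Cuff~\cite{schieler} used the distortion of her estimate, while Merhav and Arikan~\cite{merhav} counted her guesses. Issa, Wagner and Kamath~\cite{issa} proposed \emph{maximal leakage}, the logarithm of the largest factor by which an observation can raise the probability of guessing a randomized function of the source. For a discrete memoryless source (DMS) and a single message, they found the least normalized leakage of the lossy SCS under an excess-distortion constraint and under an expected distortion constraint.

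In successive refinement, a source is described by a sequence of messages, and each further message permits a new reproduction. Equitz and Cover~\cite{equitz} studied when this layering costs no rate, and Rimoldi~\cite{rimoldi} found the rate region. Kanlis and Narayan~\cite{kanlis} obtained the exponent of the joint excess-distortion probability (JEP). Second-order results are due to No, Ingber and Weissman~\cite{no} and Zhou, Tan and Motani~\cite{zhou}.

Wu, Bai and Zhou~\cite{wu} combined the two models. Their system has two messages and two keys, and secrecy is measured by the leakage of the first message and of the pair. Their main theorem places the leakage region under a JEP constraint between two quadrants, which coincide when both key rates are small. To our knowledge, these are the only earlier bounds for this problem. Recent work treats leakage constraints in hierarchical joint source-channel coding~\cite{chen}, and second-order rates for successive refinement with side information and for key generation~\cite{cao}, but these are different models. This leaves the question of the exact region for arbitrary key rates.

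\subsection{Main Contributions}
We answer this question for a DMS whose letters have zero-distortion reproductions, under the message-rate conditions of~\cite{wu} and their multilayer analogue.

Our main result, Theorem~\ref{thm:main}, gives the exact region under a JEP constraint with a positive exponent. It covers $m$ layers, all key rates, every assignment of independent keys to the encoders, and the leakages of all $2^m-1$ nonempty sets of messages at once. Each decoder is assumed to hold the keys used in its messages. The region is the same for every maximal $\alpha$-leakage~\cite{liao} of order greater than one, a measure that~\cite{wu} proposed for future study.

For two layers, Corollary~\ref{cor:two} reduces the region to one inequality. It also corrects~\cite[Theorem 1]{wu}, whose inner bound does not hold as stated. That bound fails for a binary source with Hamming distortion. It also fails in an example that meets the key-rate conditions under which the two bounds of~\cite{wu} coincide.

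Theorem~\ref{thm:exp} gives the region under expected distortion with positive distortion levels. Theorem~\ref{thm:coop} gives both regions when the encoders share randomness that the decoders do not have.

For encoders without shared randomness, we go beyond first order. Theorem~\ref{thm:oneshot} shows, for any source and any loss with values in $[0,1]$, that every cipher can be replaced by a keyless layered code followed by linear one-time pads. The price is a logarithmic number of bits and a small increase in the loss. For a DMS this yields finite-blocklength bounds (Theorem~\ref{thm:finite}) and, at smooth points with positive variance, a normal approximation (Corollary~\ref{cor:second}).

Several tools come from earlier work. Encrypting a type-covering code is the approach of~\cite{issa,wu}. Cheng, Yeung and Shum~\cite{cheng} treated arbitrary wiretap sets for a uniform message and one decoder, and our converse adapts their chain-rule choice of rates. Linear pads appear there and, for correlated keys, in~\cite{santoso}. Coset coding is due to Ozarow and Wyner~\cite{ozarow}. The one-shot converse uses the exponential race behind the functional representation of Li and El Gamal~\cite{li}, and a partition into nearly regular parts in the spirit of Alon et al.~\cite{alon}. For one message and staircase costs, Wu, Wagner and Suh~\cite{suh} showed that a mixture of two deterministic mechanisms is optimal under maximal leakage.

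\subsection{Organization of the Rest of the Paper}
Section~\ref{sec:model} defines the problem and Section~\ref{sec:results} states the results. Sections~\ref{sec:ach} and~\ref{sec:conv} prove the two directions of Theorem~\ref{thm:main}. Section~\ref{sec:ext} treats expected distortion and shared randomness, and Section~\ref{sec:nonasym} proves the non-asymptotic converses. Section~\ref{sec:end} concludes.

\section{Problem Formulation and Definitions}\label{sec:model}

\subsection*{Notation}
Logarithms are to base $2$, $H_b$ is the binary entropy function, $[m]=\{1,\dots,m\}$ and $\{x\}^+=\max\{x,0\}$. Vectors are bold and are compared coordinatewise. We write $\be$ for the first unit vector and $\one$ for the all-ones vector. For an index set $T$, let $\ba(T)=\sum_{j\in T}a_j$ and $M_T=(M_j)_{j\in T}$. The letter $S$ always denotes a nonempty subset of $[m]$, and a leakage vector is $\bL=(L_S)_S$.

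The type of $x^n$ is $Q_{x^n}$, and $\cT_Q^n$ is the class of type $Q$. We use the following facts~\cite[Ch.~2]{ck}. There are at most $(n+1)^{|\cX|}$ types. The quantities $|\cT_Q^n|\,2^{-nH(Q)}$ and $P^n(\cT_Q^n)\,2^{nD(Q\|P)}$ lie in $[(n+1)^{-|\cX|},1]$, and conditional type classes satisfy the analogous size estimate.

\subsection{Problem Formulation}
The source $X^n$ is i.i.d.\ with a distribution $P$ of full support on a finite alphabet $\cX$. Layer $j\in[m]$ has a finite reproduction alphabet $\hat{\cX}_j$ and a distortion measure $d_j:\cX\times\hat{\cX}_j\to[0,\infty)$, extended to sequences by averaging. As in~\cite{wu}, every $x\in\cX$ has a tuple $z(x)\in\prod_j\hat{\cX}_j$ of reproductions with zero distortion.

There are $s$ keys. Encoder $j$ holds those indexed by a set $\Gamma_j\subseteq[s]$, and we put $\Gamma_T=\bigcup_{j\in T}\Gamma_j$. Let $\bR\in[0,\infty)^m$ and $\br\in[0,\infty)^s$.

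\begin{definition}\label{def:code}
An $(n,\bR,\br)$-code consists of
\begin{itemize}
\item keys $K=(K_1,\dots,K_s)$, independent of each other and of $X^n$, with $K_i$ uniform on $\{0,1\}^{k_i}$ and $k_i=\lfloor nr_i\rfloor$;
\item encoders $f_j$ that map $(X^n,K_{\Gamma_j})$ to a message $M_j$ of $\lfloor nR_j\rfloor$ bits, possibly using independent local randomness;
\item decoders $\phi_j$ that map $(M_{[j]},K_{\Gamma_{[j]}})$ to a reproduction $\hX_j^n\in\hat{\cX}_j^n$.
\end{itemize}
\end{definition}

Thus the messages are conditionally independent given $(X^n,K)$. The system of~\cite{wu} has $m=s=2$ and $\Gamma_1=\{1\}$. The formal definition there uses \emph{separate keys}, $\Gamma_2=\{2\}$, whereas the accompanying text describes \emph{nested keys}, $\Gamma_2=\{1,2\}$. We solve both versions.

\subsection{Definitions of Reliability and Secrecy Criteria}
Given distortion levels $\bD\in[0,\infty)^m$, the JEP is
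\begin{equation}
\mathrm{P}_{\mathrm e}^n=\Pr\{d_j(X^n,\hX_j^n)>D_j\text{ for some }j\in[m]\}.
\end{equation}
For finite alphabets, maximal leakage is given by~\cite[Theorem 1]{issa}
\begin{equation}\label{eq:leak}
\rmL(X\to Y)=\log\sum_y\max_{x:P_X(x)>0}P_{Y|X}(y|x).
\end{equation}
It obeys the data processing inequality, and it is at least the capacity of the channel $P_{Y|X}$ restricted to the support of $X$~\cite[Lemmas 1 and 2]{issa}.

\begin{definition}
Fix $P$, $\bR$, $\br$, $\bD$ and $\alpha>0$. The region $\cL(\alpha)$ is the closure of the set of vectors $\bL$ for which some sequence of $(n,\bR,\br)$-codes satisfies
\begin{equation}
\limsup_{n\to\infty}\frac1n\rmL(X^n\to M_S)\le L_S\quad\text{for all }S,
\end{equation}
and $\mathrm{P}_{\mathrm e}^n\le2^{-n\alpha}$ for all large $n$. The region $\cL_{\exp}$ is defined in the same way, with the JEP constraint replaced by $\E[d_j(X^n,\hX_j^n)]\le D_j$ for all $j$.
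\end{definition}

\section{Main Results}\label{sec:results}

\subsection{JEP Reliability Criterion}
Let $\cR(Q,\bD)$ be the successive refinement rate region of a distribution $Q$. It consists of the $\ba\in[0,\infty)^m$ for which some distribution $V$ of $(X,\hX_1,\dots,\hX_m)$ with $X\sim Q$ satisfies
\begin{equation}\label{eq:rimoldi}
\E_V[d_j(X,\hX_j)]\le D_j,\qquad I_V(X;\hX_{[j]})\le\ba([j]),\qquad j\in[m].
\end{equation}
This set is convex, because mutual information is convex in the channel. We say that $\bR$ has \emph{slack} $\gamma>0$ at $Q$ if $\bR-\gamma\be\in\cR(Q,\bD)$. Define
\begin{align}
\lambda_S(\ba,\br)&=\max_{T\subseteq S}\{\ba(T)-\br(\Gamma_T)\},\label{eq:lambda}\\
\cL^*(Q,\bR,\bD)&=\{\bL:\text{some }\ba\in\cR(Q,\bD)\text{ has }\ba\le\bR\text{ and }\lambda_S(\ba,\br)\le L_S\text{ for all }S\}.\label{eq:Lstar}
\end{align}
The empty set is allowed in~\eqref{eq:lambda}, so $\lambda_S\ge0$. Since $V$ and $\ba$ range over compact sets, the set of pairs $(Q,\bL)$ with $\bL\in\cL^*(Q,\bR,\bD)$ is closed. Finally, let $\cB_\alpha=\{Q:D(Q\|P)\le\alpha\}$.

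\begin{theorem}\label{thm:main}
Let $\alpha>0$, and suppose that for some $\gamma>0$ the vector $\bR$ has slack $\gamma$ at every $Q\in\cB_\alpha$. Then, for all key rates $\br$ and all key sets $\Gamma_1,\dots,\Gamma_m$,
\begin{equation}\label{eq:main}
\cL(\alpha)=\bigcap_{Q\in\cB_\alpha}\cL^*(Q,\bR,\bD).
\end{equation}
Deterministic encoders attain this region. It is unchanged if maximal leakage is replaced by any measure that lies between channel capacity and maximal leakage.
\end{theorem}

The proof is given in Sections~\ref{sec:ach} and~\ref{sec:conv}.

\begin{remark}
The number $a_j$ is the rate of source description placed in message $j$, and it may depend on the source type. The messages in $T$ carry rate $\ba(T)$ and can be masked only by keys of total rate $\br(\Gamma_T)$. The theorem says that the worst such shortfall is the only obstruction, simultaneously for all $S$. The inclusion $\subseteq$ in~\eqref{eq:main} does not need slack.
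\end{remark}

\begin{remark}
Maximal $\alpha$-leakage of order $\beta\in(1,\infty]$ is the supremum of Sibson's mutual information of order $\beta$ over input distributions~\cite{liao}. Sibson's information is nondecreasing in its order, and orders $1$ and $\infty$ give mutual information and maximal leakage~\cite{verdu,issa}. Hence~\eqref{eq:main} holds for all of these measures.
\end{remark}

We now specialize to the setting of~\cite{wu}. Let $m=2$, write $L_1=L_{\{1\}}$ and $L_2=L_{\{1,2\}}$, and put no separate constraint on $M_2$. This amounts to setting $L_{\{2\}}=L_2$. Let $R(Q,D_j)$ be the rate-distortion function for $d_j$. Let $R(Q,A,D_1,D_2)$ be the least $I(X;\hX_1,\hX_2)$ subject to $X\sim Q$, both distortion constraints and $I(X;\hX_1)\le A$, with $\min\emptyset=\infty$.

\begin{corollary}\label{cor:two}
Let $\alpha>0$ and assume the rate conditions of~\cite[Theorem 1]{wu}, namely
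\begin{equation}\label{eq:ratecond}
R_1>\sup_{Q\in\cB_\alpha}R(Q,D_1),\qquad R_1+R_2>\sup_{Q\in\cB_\alpha}R(Q,R_1,D_1,D_2).
\end{equation}
Put $\bar r=\min\{r_1,R_1\}+r_2$ for separate keys and $\bar r=r_1+r_2$ for nested keys. A pair $(L_1,L_2)\in[0,\infty)^2$ belongs to the leakage region if and only if
\begin{equation}\label{eq:two}
\sup_{Q\in\cB_\alpha}R(Q,A_1,D_1,D_2)\le A_2,
\end{equation}
where $A_1=\min\{R_1,\,L_1+r_1,\,L_2+r_1\}$ and $A_2=\min\{A_1+R_2,\,L_2+\bar r\}$.
\end{corollary}

\begin{IEEEproof}
Let both inequalities in~\eqref{eq:ratecond} hold with margin $\rho>0$, and put $\theta=\rho/(\rho+\log|\cX|)$. For $Q\in\cB_\alpha$, take an optimizer of $R(Q,D_1)$, completed by a zero-distortion $\hX_2$. Mix it, with weight $\theta$, into an optimizer of $R(Q,R_1,D_1,D_2)$. The mixture has $I(X;\hX_1)\le R_1-\theta\rho$ and
\[
I(X;\hX_1,\hX_2)\le\theta\log|\cX|+R_1+R_2-\rho=R_1+R_2-\theta\rho .
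\]
So $\bR$ has slack $\theta\rho$ throughout $\cB_\alpha$, and Theorem~\ref{thm:main} applies.

The rate and leakage constraints on $\ba$ in~\eqref{eq:Lstar} are $a_1\le A_1$, $a_2\le\min\{R_2,L_2+\br(\Gamma_2)\}$ and $a_1+a_2\le L_2+r_1+r_2$. Because $\min\{A_1,r_1\}=\min\{R_1,r_1\}$, the largest possible sum $a_1+a_2$ is $A_2$. The point $(A_1,A_2-A_1)$ is feasible and maximizes both $a_1$ and $a_1+a_2$. Thus $\bL\in\cL^*(Q,\bR,\bD)$ exactly when this point lies in $\cR(Q,\bD)$.
\end{IEEEproof}

\begin{remark}
Suppose that every $Q\in\cB_\alpha$ is successively refinable, that is, $R(Q,R(Q,D_1),D_1,D_2)=R(Q,D_2)$. With $\rho_j=\sup_{Q\in\cB_\alpha}R(Q,D_j)$, condition~\eqref{eq:two} becomes $A_1\ge\rho_1$ and $A_2\ge\rho_2$. The region is then the quadrant with corner
\begin{equation}\label{eq:refinable}
L_1^*=\big\{\max\{\rho_1,\rho_2-R_2\}-r_1\big\}^+,\qquad L_2^*=\max\{L_1^*,\rho_2-\bar r\}.
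\end{equation}
\end{remark}

For comparison, the inner and outer bounds of~\cite[Theorem 1]{wu} are the quadrants with corners $(\Lambda_1,\Lambda_2)$ and $(\Lambda_1,\Lambda_2^{\rm out})$. With maxima over $Q\in\cB_\alpha$, these are given by
\begin{align*}
\Lambda_1&=\max_Q\{R(Q,D_1)-r_1\}^+,\qquad
\Lambda_2^{\rm out}=\max_Q\{R(Q,R_1,D_1,D_2)-r_1-r_2\}^+,\\
\Lambda_2&=\max_Q\big[\{R(Q,D_1)-r_1\}^++\{R(Q,R_1,D_1,D_2)-R(Q,D_1)-r_2\}^+\big].
\end{align*}
The next two examples hold for both key assignments.

\begin{example}\label{ex:binary}
Take a uniform binary source with Hamming distortion. Binary sources are successively refinable~\cite{equitz}. Choose $D_2<D_1<1/2$ so that $\rho_1=1-H_b(D_1)=0.3$ and $\rho_2=1-H_b(D_2)=0.8$, and let $R_1=1$.
\begin{itemize}
\item If $R_2=1$ and $\br=(0.8,0)$, then~\eqref{eq:refinable} gives the corner $(0,0)$, while $\Lambda_2=0.5$. The inner bound misses the option of sending refinement bits under the first key.
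\item If $R_2=0.1$ and $\br=(0.05,0.05)$, then the corner is $(0.65,0.7)$, while $\Lambda_1=0.25$. The outer bound is therefore loose, and the inner bound contains unachievable points. The refinement does not fit into $M_2$, so part of it must travel in $M_1$.
\end{itemize}
\end{example}

\begin{example}\label{ex:curve}
Let $X=(Y,Z)$ be uniform on $\{0,1\}^2$. Let $d_1$ be the average of the Hamming distortions on $Y$ and $Z$, and let $d_2$ be the Hamming distortion on $Y$. Take $\bD=(0.3,0.1)$, $\bR=(3,3)$ and $\br=(0.1,0.1)$, and put $g(v)=1-H_b(\min\{v,1/2\})$.

Consider an admissible $V$ at $Q=P$ in which $\hX_1$ gets $Z$ wrong with probability $v$. Then it gets $Y$ wrong with probability at most $0.6-v$. Independence of $Y$ and $Z$ gives
\[
I(X;\hX_1)\ge i_1(v):=g(0.6-v)+g(v),\qquad I(X;\hX_1,\hX_2)\ge i_2(v):=g(0.1)+g(v).
\]
Neither bound increases when $v$ is moved to the nearest point of $[0.3,0.5]$. Conversely, fix $v$ in that interval. Obtain $\hX_2$ from $Y$ through a binary symmetric channel with crossover $0.1$. Obtain $\hX_1$ by degrading $\hX_2$ to total crossover $0.6-v$ and passing $Z$ through an independent such channel with crossover $v$. The resulting channels from $X$ to $\hX_1$ and to $(\hX_1,\hX_2)$ have capacities $i_1(v)$ and $i_2(v)$, so they serve every $Q$. For all $\alpha>0$, the region is thus
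\[
\bigcup_{0.3\le v\le0.5}\big\{(L_1,L_2):\ \min\{L_1,L_2\}\ge i_1(v)-0.1,\ L_2\ge i_2(v)-0.2\big\}.
\]
The least $L_1$ is $2g(0.3)-0.1\approx0.137$. It forces $v=0.3$ and hence $L_2\ge i_2(0.3)-0.2\approx0.450$. The choice $v=0.4$ gives approximately $(0.207,0.360)$, so the region is not a quadrant.

Here $R(Q,3,D_1,D_2)=R(Q,D_2)\le g(0.1)$ and $R(Q,D_1)\le2g(0.3)$, with equality at $P$. By continuity, for small $\alpha$ we have $R(Q,D_1)>r_1$ and $R(Q,3,D_1,D_2)-R(Q,D_1)>r_2$ on $\cB_\alpha$. These imply the conditions of~\cite[Corollary 2]{wu}, and both bounds of~\cite{wu} have corner approximately $(0.137,0.331)$. This point is not achievable.
\end{example}

\begin{remark}
The construction in~\cite[Section IV-B]{wu} uses a first codebook of rate $R(Q,D_1)$ together with the sum rate $R(Q,R_1,D_1,D_2)$. Example~\ref{ex:curve} shows that these two rates need not be attainable together. The construction also does not ensure that the refinement index fits into $nR_2$ bits, which is what fails in Example~\ref{ex:binary}.
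\end{remark}

\subsection{Expected Distortion Reliability Criterion}

\begin{theorem}\label{thm:exp}
Suppose that $D_j>0$ for all $j$ and that $\bR$ has positive slack at $P$. Then, for all key rates and key sets,
\begin{equation}\label{eq:exp}
\cL_{\exp}=\cL^*(P,\bR,\bD).
\end{equation}
\end{theorem}

The proof is given in Section~\ref{sec:ext}. When both theorems apply, the JEP region is the intersection of the sets~\eqref{eq:exp} over all sources in $\cB_\alpha$. For two layers, Theorem~\ref{thm:exp} gives~\eqref{eq:two} with $\cB_\alpha$ replaced by $\{P\}$, in place of the bounds in~\cite[Theorem 3]{wu}.

\subsection{Encoders with Shared Randomness}
Suppose now that all encoders also observe a random variable that is independent of $(X^n,K)$ and hidden from the decoders and Eve. For $T\subseteq[m]$, let $T^-=\{i\notin T:i<\max T\}$, with $\emptyset^-=\emptyset$. Define
\begin{equation}
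\tilde\lambda_S(\ba,\br,\bR)=\max_{T\subseteq S}\{\ba(T)-\br(\Gamma_T)-(\bR-\ba)(T^-)\}.
\end{equation}

\begin{theorem}\label{thm:coop}
For encoders with shared randomness,~\eqref{eq:main} and~\eqref{eq:exp} hold under the assumptions of Theorems~\ref{thm:main} and~\ref{thm:exp}, respectively, once $\lambda_S(\ba,\br)$ is replaced by $\tilde\lambda_S(\ba,\br,\bR)$ in~\eqref{eq:Lstar}.
\end{theorem}

\begin{remark}
Spare room in an earlier message that Eve does not see acts as additional key. For the source of Example~\ref{ex:binary} with $\bR=(1,1)$ and no keys, Theorem~\ref{thm:main} forces $L_{\{1\}}+L_{\{2\}}\ge0.8$. With shared randomness, $\ba=(0.3,0.5)$ attains $L_{\{1\}}=0.3$ and $L_{\{2\}}=0$.
\end{remark}

\subsection{Non-Asymptotic Bounds}
We return to encoders without shared randomness. For the next theorem only, $X$ takes values in an arbitrary measurable space, and the maximum in~\eqref{eq:leak} is an essential supremum. Performance is measured by any measurable loss $\psi(x,\hx_1,\dots,\hx_m)\in[0,1]$.

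An \emph{$(\bN,\bk)$-cipher} is a code as in Definition~\ref{def:code} for the source $X$, with messages of $N_j$ bits and keys of $k_i$ bits. A \emph{layered code} is deterministic and has no keys. It maps $x$ to binary strings $u_1,\dots,u_m$, whose vector of lengths $\bb(x)$ we call the \emph{profile}. Its $j$th decoder is given $\bb(x)$ and $u_{[j]}$. Put $\bar N=\max\{2,\bN([m])\}$.

\begin{theorem}\label{thm:oneshot}
The following hold for every source and every choice of key sets.
\begin{itemize}
\item[(i)] Suppose that every profile of a layered code satisfies $\bb\le\bN$ and $\lambda_S(\bb,\bk)\le\ell_S$ for all $S$. Let $\xi=\lceil m\log(3\bar N+3)\rceil$. Then some $(\bN+\xi\be,\bk)$-cipher with deterministic encoders always produces the same reproductions and has $\rmL(X\to M_S)\le\ell_S+\xi$ for all $S$.
\item[(ii)] Suppose that an $(\bN,\bk)$-cipher has expected loss $\epsilon$. Let $t\ge1$ and $0<\eta\le1$. Then some layered code has expected loss at most $(1+\eta)(\epsilon+m\mathrm{e}^{-t})$, and all its profiles satisfy $\bb\le\bN$ and
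\begin{equation}\label{eq:oneshot}
\lambda_S(\bb,\bk)\le\rmL(X\to M_S)+m\log(4t\bar N)+\log(4/\eta)\quad\text{for all }S.
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
Let $m$ be fixed, $\bar N=O(n)$ and $\epsilon\ge2^{-O(n)}$. Take $\eta=1/n$ and $t=\ln(mn/\epsilon)$. Applying (ii) and then (i) multiplies the expected loss by at most $(1+1/n)^2$ and adds $O(\log n)$ bits to $M_1$ and to each leakage. The source need not be memoryless, and the distortion need not be additive.
\end{remark}

For a DMS, the equivalence can be evaluated type by type.

\begin{theorem}\label{thm:finite}
For each $\bar R$ there is a constant $c$, depending only on $\bar R$, $m$, $s$ and the alphabet sizes, with the following property. Let $n\ge2$, $\delta_n=c(\log n)/n$, $\bR([m])\le\bar R$ and $\bL\ge0$.
\begin{itemize}
\item[(i)] Some $(n,\bR+\delta_n\be,\br)$-code with deterministic encoders has $\rmL(X^n\to M_S)\le n(L_S+\delta_n)$ for all $S$. For every key value, it meets all distortion constraints on every $x^n$ with $\bL\in\cL^*(Q_{x^n},\bR,\bD)$.
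\item[(ii)] Let an $(n,\bR,\br)$-code have $\rmL(X^n\to M_S)\le nL_S$ for all $S$. Let $Q$ be a type with $\bL+\delta_n\one\notin\cL^*(Q,\bR+\delta_n\be,\bD)$. Given $X^n\in\cT_Q^n$, the code meets all distortion constraints with probability at most $1/n$.
\end{itemize}
\end{theorem}

Fix any real vector $\bL$ and let $\Delta(Q)=\inf\{t:\bL+t\one\in\cL^*(Q,\bR,\bD)\}$. Let $t_n(\epsilon)$ be the infimum of those $t$ for which some $(n,\bR,\br)$-code has $\mathrm{P}_{\mathrm e}^n\le\epsilon$ and $\rmL(X^n\to M_S)\le n(L_S+t)$ for all $S$. Let $\Phi$ be the standard normal distribution function.

\begin{corollary}\label{cor:second}
Suppose that $\bR$ has positive slack at $P$ and that $\Delta$ is twice continuously differentiable near $P$. Let $\jmath(x)$ be the derivative of $\Delta$ at $P$ in the direction of the point mass at $x$ minus $P$. If $\sigma^2=\mathrm{Var}_P[\jmath(X)]>0$, then for each $\epsilon\in(0,1)$,
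\begin{equation}
t_n(\epsilon)=\Delta(P)+\frac{\sigma}{\sqrt n}\,\Phi^{-1}(1-\epsilon)+O\Big(\frac{\log n}{n}\Big).
\end{equation}
\end{corollary}

\begin{remark}
Take the two-layer system with $\bL=0$, a Bernoulli$(p)$ source, Hamming distortion and $D_2<D_1<p<1/2$. Given slack at $P$, the computation behind~\eqref{eq:refinable} shows that $\Delta(\mathrm{Bern}(q))=\{H_b(q)-\mathrm{const}\}^+$ for $q$ near $p$. The corollary therefore applies whenever $\Delta(P)>0$, with $\sigma^2=p(1-p)\log^2\frac{1-p}{p}$.
\end{remark}

\section{Achievability Proof of Theorem~\ref{thm:main}}\label{sec:ach}
We first build a layered code for each type. We then design the pads and bound the leakage, which proves part (i) of Theorems~\ref{thm:oneshot} and~\ref{thm:finite}. Finally, we verify the JEP constraint.

Let $\omega(\delta)$ be the largest change in any of the quantities $I_V(X;\hX_{[j]})$ between two distributions at $\ell_1$ distance at most $\delta$. By uniform continuity of entropy~\cite[Lemma 2.7]{ck}, $\omega(\delta)=O(\delta\log(1/\delta))$ as $\delta\to0$.

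\subsection{Type Covering Lemma}
The next lemma is a multilayer form of the covering lemmas in~\cite{kanlis,no}. It allows part of a later description to be sent in an earlier string.

\begin{lemma}\label{lem:cover}
There is a constant $c_0$, depending only on $m$ and the alphabet sizes, such that the following holds for all $n\ge2$. For each type $Q$ and each $\ba\in\cR(Q,\bD)$, some layered code meets all distortion constraints on all of $\cT_Q^n$ with the single profile
\begin{equation}\label{eq:profile}
b_1=\lfloor na_1+c_0\log n\rfloor,\qquad b_j=\lfloor na_j\rfloor\quad(j\ge2).
\end{equation}
Moreover, $u_1$ begins with a fixed-length description of $Q$.
\end{lemma}

\begin{IEEEproof}
Let $V$ satisfy~\eqref{eq:rimoldi}. For every $x$ and every tuple $y\ne z(x)$, round $V(x,y)$ down to a multiple of $1/n$ and move the removed mass to $(x,z(x))$. The result is a joint type $V_n$ with marginal $Q$ and no larger distortions. Since $\|V_n-V\|_1=O(1/n)$,
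\begin{equation}\label{eq:round}
nI_{V_n}(X;\hX_{[j]})\le n\ba([j])+O(\log n).
\end{equation}

Call a tuple of sequences \emph{consistent} if its joint type is the corresponding marginal of $V_n$. Fix a consistent $\hx^n_{[j-1]}$, and draw $\hx_j^n$ uniformly from the sequences that make $\hx^n_{[j]}$ consistent. If $(x^n,\hx^n_{[j-1]})$ is consistent, then $(x^n,\hx^n_{[j]})$ is consistent with probability at least
\[
p=n^{-O(1)}\,2^{-nI_{V_n}(X;\hX_j|\hX_{[j-1]})},
\]
as this probability is a ratio of sizes of conditional type classes. After $\lceil(n\ln|\cX|+1)/p\rceil$ independent draws, the expected number of such $x^n$ for which every draw fails is at most $1/\mathrm{e}$. Hence some list of this size serves them all. Fix one list for every $j$ and every $\hx^n_{[j-1]}$.

The encoder writes a description of $Q$, followed by the $m$ successive list indices. By the chain rule and~\eqref{eq:round}, the $j$th index ends within the first $n\ba([j])+O(\log n)$ bits. For large $c_0$ this is at most $\bb([j])$, and the description of $Q$ fits into $b_1$ bits. Append zeros and cut the string into pieces of lengths $b_1,\dots,b_m$. Then $u_{[j]}$ determines $\hx_j^n$, and consistency gives $d_j(x^n,\hx_j^n)\le D_j$.
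\end{IEEEproof}

\subsection{Pad Design}
All linear algebra is over $\mathbb F_2$, and $K$ is viewed as one column vector.

\begin{lemma}\label{lem:pad}
For each profile $\bb$ there are matrices $G_1,\dots,G_m$ with the following properties. The matrix $G_j$ has $b_j$ rows and vanishes on the columns of keys outside $\Gamma_j$. For every $S$, the matrix $G_S$ obtained by stacking $(G_j)_{j\in S}$ satisfies
\begin{equation}
2^{\bb(S)-\operatorname{rank}G_S}\le3^m\,2^{\lambda_S(\bb,\bk)}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Choose all permitted entries independently and uniformly. The left side equals the number $Z_S$ of vectors $v=(v_j)_{j\in S}$ with $v^\top G_S=0$. If the nonzero blocks of $v$ are exactly those in $T$, then $v^\top G_S$ is uniform on the $\bk(\Gamma_T)$ columns of the keys in $\Gamma_T$ and is zero elsewhere. Therefore
\begin{equation}\label{eq:firstmoment}
\E[Z_S]\le\sum_{T\subseteq S}2^{\bb(T)-\bk(\Gamma_T)}\le2^{|S|+\lambda_S(\bb,\bk)}.
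\end{equation}
It follows that $\E\sum_SZ_S2^{-\lambda_S(\bb,\bk)}\le\sum_S2^{|S|}\le3^m$. Any realization for which this sum is at most $3^m$ has the required property.
\end{IEEEproof}

\subsection{Coding Scheme and Maximal Leakage Analysis}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:oneshot}(i)]
Fix matrices from Lemma~\ref{lem:pad} for each profile. Encoder $j$ computes $\bb(x)$ and $u_j$, and sends $u_j+G_jK$, extended by zeros to $N_j$ bits. This uses only its own keys. There are at most $(\bar N+1)^m$ profiles, so encoder 1 can also send $\bb(x)$ in $\xi$ additional bits. Decoder $j$ reads the profile, removes the pads and recovers $u_{[j]}$.

If $\bb(x)=\bb$, then $M_S$ lies in a set of $2^{\bb(S)}$ values determined by $\bb$. Each value has conditional probability at most $2^{-\operatorname{rank}G_S}$ given $x$. Bounding the supremum over $x$ by a sum over the profiles in use gives
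\begin{equation}\label{eq:sumprofiles}
2^{\rmL(X\to M_S)}\le\sum_{\bb}3^m\,2^{\lambda_S(\bb,\bk)}\le(3\bar N+3)^m\,2^{\ell_S}\le2^{\ell_S+\xi}.
\end{equation}
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:finite}(i)]
For every type $Q$ with $\bL\in\cL^*(Q,\bR,\bD)$, choose $\ba$ as in~\eqref{eq:Lstar} and use the code of Lemma~\ref{lem:cover} on $\cT_Q^n$. Map all other sequences to empty strings. Let $\bN$ be given by~\eqref{eq:profile} with $\bR$ in place of $\ba$. Every profile satisfies $\bb\le\bN$. Since $k_i\ge nr_i-1$, it also satisfies $\lambda_S(\bb,\bk)\le nL_S+c_0\log n+s$. Now apply Theorem~\ref{thm:oneshot}(i), in which $\xi=O(\log n)$.
\end{IEEEproof}

\subsection{Reliability Analysis}
To keep the message rates and the JEP exponent at exactly their prescribed values, we use a perturbation lemma.

\begin{lemma}\label{lem:perturb}
The following hold.
\begin{itemize}
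\item[(i)] If $\bR$ has slack $\gamma$ at $Q$, $0\le\delta\le\gamma$ and $\bL\in\cL^*(Q,\bR,\bD)$, then
\[
\bL+(\delta\,\bR([m])/\gamma)\one\in\cL^*(Q,\bR-\delta\be,\bD).
\]
\item[(ii)] Let $\theta\in[0,1]$ and $w\ge\omega(\|Q-Q'\|_1+2\theta)$. If $\ba\in\cR(Q,\bD)$, then $\ba+w\be\in\cR(Q',(1-\theta)\bD)$. Consequently, $\bL\in\cL^*(Q,\bR,\bD)$ implies $\bL+w\one\in\cL^*(Q',\bR+w\be,(1-\theta)\bD)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
For (i), take $\ba$ as in~\eqref{eq:Lstar} and put $\theta=\delta/\gamma$. By convexity, $\ba'=(1-\theta)\ba+\theta(\bR-\gamma\be)$ lies in $\cR(Q,\bD)$. It satisfies $\ba'\le\bR-\delta\be$ and $\ba'\le\ba+\theta\bR$, which proves the claim.

For (ii), let $V$ satisfy~\eqref{eq:rimoldi}. Give each pair $(x,y)$ the mass $(1-\theta)\min\{Q(x),Q'(x)\}V(y|x)$. Then add mass at the pairs $(x,z(x))$ until the marginal is $Q'$. The resulting distribution has distortions at most $(1-\theta)\bD$. The mass removed from $V$ is at most $\theta+\|Q-Q'\|_1/2$, so the two distributions are within $\|Q-Q'\|_1+2\theta$ in $\ell_1$ distance.
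\end{IEEEproof}

Now let $\bL$ lie in the right side of~\eqref{eq:main}. Fix $0<\delta\le\gamma/2$, and put $c_1=1+2\bR([m])/\gamma$ and $\beta_n=|\cX|\log(n+1)/n$. Let $Q'$ be a type with $D(Q'\|P)\le\alpha+\beta_n$. By convexity of divergence,
\[
Q=\frac{\alpha Q'+\beta_nP}{\alpha+\beta_n}\in\cB_\alpha,\qquad\|Q-Q'\|_1\le\frac{2\beta_n}{\alpha}.
\]
Apply Lemma~\ref{lem:perturb}(i) at $Q$ with $2\delta$, and then Lemma~\ref{lem:perturb}(ii) with $\theta=0$ and $w=\delta$. For all large $n$, uniformly in $Q'$, this gives
\begin{equation}\label{eq:alltypes}
\bL+c_1\delta\one\in\cL^*(Q',\bR-\delta\be,\bD).
\end{equation}
Use Theorem~\ref{thm:finite}(i) with these leakage and rate vectors. Once $\delta_n\le\delta$, the resulting code has rates at most $\bR$ and normalized leakages at most $L_S+c_1\delta+\delta_n$. It can fail only on types with $D(Q'\|P)>\alpha+\beta_n$, so
\[
\mathrm{P}_{\mathrm e}^n\le(n+1)^{|\cX|}\,2^{-n(\alpha+\beta_n)}=2^{-n\alpha}.
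\]
Letting $\delta\to0$ shows that $\bL\in\cL(\alpha)$. The same codes work for any smaller leakage measure.

\section{Converse Proof of Theorem~\ref{thm:main}}\label{sec:conv}
We feed the code with a different source and extract one vector $\ba$ that satisfies all constraints in~\eqref{eq:Lstar} together.

\subsection{A Rate Vector for Every Input Distribution}
Let $(\tX^n,\hX^n_{[m]})$ have any joint distribution. Let $V$ be the distribution of its $J$th letter, where $J$ is independent and uniform on $[n]$. Let $Q$ be the distribution of $\tX_J$, and put $\zeta=H(Q)-H(\tX^n)/n\ge0$. Subadditivity and concavity of conditional entropy give $H(\tX^n|\hX^n_{[j]})\le nH_V(X|\hX_{[j]})$. Hence
\begin{equation}\label{eq:single}
I_V(X;\hX_{[j]})\le\tfrac1nI(\tX^n;\hX^n_{[j]})+\zeta .
\end{equation}

\begin{lemma}\label{lem:conv}
Apply an $(n,\bR,\br)$-code to an arbitrary input $\tX^n$ that is independent of the keys, and define $V$ and $\zeta$ as above. Then the numbers $a_j=\frac1nI(\tX^n;M_j|M_{[j-1]},K)$ satisfy $0\le\ba\le\bR$ and, for all $j$ and $S$,
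\begin{equation}
I_V(X;\hX_{[j]})\le\ba([j])+\zeta,\qquad\lambda_S(\ba,\br)\le\tfrac1nI(\tX^n;M_S).
\end{equation}
\end{lemma}

\begin{IEEEproof}
We have $na_j\le H(M_j)\le nR_j$. The chain rule and independence of the keys give
\[
n\ba([j])=I(\tX^n;M_{[j]},K)\ge I(\tX^n;\hX^n_{[j]}),
\]
so the first inequality follows from~\eqref{eq:single}.

Let $j\in T\subseteq S$. The messages are conditionally independent given $(\tX^n,K)$, so
\begin{align*}
na_j&=H(M_j|M_{[j-1]},K)-H(M_j|\tX^n,K)\\
&\le H(M_j|M_{T\cap[j-1]},K)-H(M_j|\tX^n,K)=I(\tX^n;M_j|M_{T\cap[j-1]},K).
\end{align*}
Summing over $j\in T$ gives $n\ba(T)\le I(\tX^n;M_T|K)$. The keys outside $\Gamma_T$ are independent of $(\tX^n,M_T,K_{\Gamma_T})$. Therefore
\begin{equation}\label{eq:keybound}
I(\tX^n;M_T|K)=I(\tX^n;M_T,K_{\Gamma_T})\le I(\tX^n;M_S)+n\br(\Gamma_T).
\end{equation}
Maximizing over $T$ completes the proof.
\end{IEEEproof}

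\subsection{Lower Bounds on the Leakage}
Consider a sequence of codes that achieves $\bL$, with leakage measured by any quantity that is at least the capacity of the channel from $X^n$ to $M_S$. Fix $Q$ with $D(Q\|P)<\alpha$, and choose types $Q_n\to Q$. Let $\tX^n$ be uniform on $\cT^n_{Q_n}$, which is the conditional distribution of $X^n$ on that class. For this input, the probability of excess distortion is at most
\[
\frac{2^{-n\alpha}}{P^n(\cT^n_{Q_n})}\le(n+1)^{|\cX|}\,2^{-n(\alpha-D(Q_n\|P))}\to0.
\]
The distortion measures are bounded, so $\E_V[d_j(X,\hX_j)]\le D_j+o(1)$. Also $\zeta\le\beta_n\to0$. Since $P$ has full support, $I(\tX^n;M_S)$ is at most the capacity above, and hence at most $n(L_S+o(1))$.

Apply Lemma~\ref{lem:conv} and pass to a subsequence along which $V$ and $\ba$ converge. The limit shows that $\bL\in\cL^*(Q,\bR,\bD)$. Any $Q\in\cB_\alpha$ is a limit of the distributions $(1-\theta)Q+\theta P$, whose divergence from $P$ is less than $\alpha$. Closedness therefore extends the conclusion to all of $\cB_\alpha$, and to the closure of the achievable set. This completes the proof of Theorem~\ref{thm:main}.

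\section{Proofs of Theorems~\ref{thm:exp} and~\ref{thm:coop}}\label{sec:ext}

\subsection{Expected Distortion}
For the converse, apply Lemma~\ref{lem:conv} with $\tX^n=X^n$. Then $\zeta=0$ and $V$ meets the distortion constraints. So the normalized leakage vector of every admissible code lies in the closed set $\cL^*(P,\bR,\bD)$.

For achievability, let $\bL\in\cL^*(P,\bR,\bD)$, and let $\gamma$ be the slack at $P$. Fix $0<\delta\le\gamma/2$, and choose $\theta\in(0,1)$ with $\omega(3\theta)\le\delta$. As in~\eqref{eq:alltypes}, Lemma~\ref{lem:perturb} gives
\[
\bL+c_1\delta\one\in\cL^*(Q',\bR-\delta\be,(1-\theta)\bD)\quad\text{whenever }\|Q'-P\|_1\le\theta .
\]
By the law of large numbers, the code of Theorem~\ref{thm:finite}(i) has all distortions at most $(1-\theta)\bD$ with probability tending to one. The distortions are bounded and $\theta D_j>0$, so the expected distortions are at most $\bD$ for large $n$. Letting $\delta\to0$ proves Theorem~\ref{thm:exp}.

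\subsection{Shared Randomness}
\subsubsection{Converse}
Conditional independence of the messages was used only in bounding $n\ba(T)$ in Lemma~\ref{lem:conv}, and~\eqref{eq:keybound} remains valid. For nonempty $T\subseteq S$, the set $[\max T]$ is the disjoint union of $T$ and $T^-$. Hence
\[
n\ba(T)+n\ba(T^-)=I(\tX^n;M_{[\max T]}|K)\le I(\tX^n;M_T|K)+n\bR(T^-).
\]
Together with~\eqref{eq:keybound}, this gives $\tilde\lambda_S(\ba,\br,\bR)\le\frac1nI(\tX^n;M_S)$. Both converse arguments now apply without change.

\subsubsection{Achievability}
We first prove Theorem~\ref{thm:oneshot}(i) with $\tilde\lambda_S(\bb,\bk,\bN)$ in place of $\lambda_S(\bb,\bk)$, allowing shared randomness. Fix a profile $\bb\le\bN$. Let $\Omega_j$ consist of $N_j-b_j$ shared uniform bits. Every encoder can compute the vectors
\[
Y_j=\Big(\Omega_j,\ u_j+\sum_{i<j}H_{j,i}Y_i\Big)\in\mathbb F_2^{N_j},\qquad j\in[m],
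\]
where $H_{j,i}$ is a $b_j\times N_i$ matrix. Encoder $j$ sends $Y_j+G_jK$, where $G_j$ now has $N_j$ rows and again vanishes outside the keys in $\Gamma_j$. Encoder 1 also sends the profile. Decoder $j$ recovers $Y_{[j]}$ and then $u_{[j]}$.

Let $H$ be the block lower triangular matrix with diagonal blocks $[\,0\ \ I\,]$ and lower blocks $H_{j,i}$. It has full row rank, and $Y=(Y_j)_j$ is uniform on $\{y:Hy=u\}$. Put $G=G_{[m]}$, and let $U_S$ be the projection of $\ker H+\operatorname{im}G$ onto the blocks in $S$. Given $x$, the encrypted blocks in $S$ are uniform on a coset of $U_S$. This profile therefore contributes at most $Z_S:=|U_S^\perp|$ to the sum defining $2^{\rmL(X\to M_S)}$. Since the annihilator of $\ker H$ is the row space of $H$, the number $Z_S$ counts the vectors $v$ for which $v^\top H$ vanishes outside $S$ and $v^\top HG=0$.

Choose the $H_{j,i}$ and the permitted entries of $G$ independently and uniformly. At most $2^{\bb([j])}$ vectors $v$ have their last nonzero block at position $j$. For each of them, $v^\top H$ is nonzero in block $j$, zero in later blocks, and uniform on the earlier blocks. If $\max T=j$, the nonzero blocks of $v^\top H$ are exactly those in $T$ with probability at most $2^{-\bN(T^-)}$. Given this event, $v^\top HG=0$ with probability $2^{-\bk(\Gamma_T)}$. Thus
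\[
\E[Z_S]\le1+\sum_{\emptyset\ne T\subseteq S}2^{\bb([\max T])-\bN(T^-)-\bk(\Gamma_T)}\le2^{|S|+\tilde\lambda_S(\bb,\bk,\bN)}.
\]
This replaces~\eqref{eq:firstmoment}. The choice of matrices in Lemma~\ref{lem:pad} and the bound~\eqref{eq:sumprofiles} then follow as before.

Theorem~\ref{thm:finite}(i) also holds with $\tilde\lambda_S$, since the profiles in its proof satisfy $N_j-b_j\ge n(R_j-a_j)-1$ and the empty profile has $\tilde\lambda_S=0$. So does Lemma~\ref{lem:perturb}. In part (i), the difference $\bR-\ba$ is multiplied by $1-\theta$, so the term indexed by $T$ grows by at most $\theta\bR(T)+\theta\bR(T^-)\le\theta\bR([m])$. In part (ii), this difference is unchanged. The achievability proofs of Theorems~\ref{thm:main} and~\ref{thm:exp} used only these two results, so Theorem~\ref{thm:coop} follows.

\section{Proofs of the Non-Asymptotic Converses}\label{sec:nonasym}

\subsection{Proof of Theorem~\ref{thm:oneshot}(ii)}
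We remove the keys, then remove the local randomness, and finally re-index the messages.

\subsubsection{Removing the Keys}
Fix a key value $\kappa$ for which the conditional expected loss is at most $\epsilon$. Let $W_j(\mu_j|x)$ be the probability that encoder $j$ sends $\mu_j$ given $x$ and $\kappa$. For nonempty $T$, define
\[
\nu_T(\mu_T)=2^{\bk(\Gamma_T)}\operatorname*{ess\,sup}_xP_{M_T|X}(\mu_T|x),\qquad
\Sigma_T=\sum_{\mu_T}\nu_T(\mu_T)=2^{\rmL(X\to M_T)+\bk(\Gamma_T)}\ge1.
\]
The keys in $\Gamma_T$ agree with $\kappa$ with probability $2^{-\bk(\Gamma_T)}$. Hence, for all $x$ outside a null set,
\begin{equation}\label{eq:dominate}
\prod_{j\in T}W_j(\mu_j|x)\le\nu_T(\mu_T)\quad\text{for all }T\text{ and }\mu_T.
\end{equation}

\subsubsection{Removing the Local Randomness}
Let $E_{j,\mu}$, for $j\in[m]$ and $\mu\in\{0,1\}^{N_j}$, be independent exponential variables of mean one. Let $\tau_j(x)$ be the minimum of $E_{j,\mu}/W_j(\mu|x)$ over $\mu$, and let $F_j(x)$ be the first minimizer. For fixed $x$, the variable $\tau_j(x)$ is exponential with mean one, and $F(x)=(F_j(x))_j$ has distribution $\prod_jW_j(\cdot|x)$.

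Call $x$ \emph{retained} if it satisfies~\eqref{eq:dominate} and $\tau_j(x)\le t$ for all $j$. Decode $F(x)$ with the original decoders and the key $\kappa$, and charge loss $1$ to every $x$ that is not retained. Averaged over $X$ and the exponential variables, the loss is at most $\epsilon+m\mathrm{e}^{-t}$.

Let $\cC=\{F(x):x\text{ retained}\}$, and let $\pi_T\cC$ be its projection onto the coordinates in $T$. A retained $x$ has $E_{j,F_j(x)}\le tW_j(F_j(x)|x)$ for each $j$. By~\eqref{eq:dominate}, $\pi_T\cC$ is therefore contained in
\[
\cC_T=\Big\{\mu_T:\prod_{j\in T}E_{j,\mu_j}\le t^{m}\,\nu_T(\mu_T)\Big\}.
\]
Put $\theta=1-1/\bar N$. Integration by parts and Jensen's inequality give $\E[E_{j,\mu}^{-\theta}]=\bar N\,\E[E_{j,\mu}^{1/\bar N}]\le\bar N$. Apply Markov's inequality to $\prod_{j\in T}E_{j,\mu_j}^{-\theta}$, and then apply H\"older's inequality. This gives
\[
\E|\cC_T|\le(t\bar N)^m\sum_{\mu_T}\nu_T(\mu_T)^\theta\le(t\bar N)^m\,2^{\bN(T)/\bar N}\,\Sigma_T^\theta\le2(t\bar N)^m\,\Sigma_T .
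\]
By Markov's inequality and a union bound, the inequalities
\begin{equation}\label{eq:proj}
|\cC_T|\le\frac4\eta(2t\bar N)^m\,\Sigma_T\quad\text{for all nonempty }T
\end{equation}
hold together with probability at least $1-\eta/2\ge1/(1+\eta)$. Conditioned on this event, the average loss is at most $(1+\eta)(\epsilon+m\mathrm{e}^{-t})$. Fix a realization of the exponential variables that satisfies both this loss bound and~\eqref{eq:proj}.

\subsubsection{Re-indexing the Messages}
For $\mu\in\cC$, define recursively for $j=m,m-1,\dots,1$
\begin{align*}
\cN_j(\mu)&=\{\mu'_j:\ \mu'\in\cC,\ \mu'_{[j-1]}=\mu_{[j-1]},\ b_i(\mu')=b_i(\mu)\text{ for all }i>j\},\\
b_j(\mu)&=\lceil\log|\cN_j(\mu)|\rceil\le N_j .
\end{align*}
Both depend on $\mu$ only through $\mu_{[j-1]}$ and $(b_i(\mu))_{i>j}$. For a retained $x$ with $F(x)=\mu$, let $u_j$ be the position of $\mu_j$ in $\cN_j(\mu)$, written with $b_j(\mu)$ bits. Map every other $x$ to empty strings, for which $\lambda_S=0$. From the profile and $u_{[j]}$, decoder $j$ recovers $\mu_1,\dots,\mu_j$ in turn and applies $\phi_j$ with the key $\kappa$. This layered code meets the required loss bound.

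It remains to bound its profiles. Fix $\bb$ such that $\cC^{\bb}=\{\mu\in\cC:\bb(\mu)=\bb\}$ is nonempty, and let $\mu\in\cC^{\bb}$. Consider any $\mu'$ that appears in the definition of $\cN_j(\mu)$. By the dependence just noted, downward induction gives $b_i(\mu')=b_i(\mu)$ for $i=j,j-1,\dots,1$ as well. Thus $\mu'\in\cC^{\bb}$. In the prefix tree of $\cC^{\bb}$, every node at depth $j-1$ therefore has more than $2^{b_j-1}$ children.

Generate a random element $Y$ of $\cC^{\bb}$ by starting at the root and repeatedly choosing a uniform child. Since conditioning reduces entropy,
\[
\log|\pi_T\cC|\ge H(Y_T)\ge\sum_{j\in T}H(Y_j|Y_{[j-1]})\ge\bb(T)-m .
\]
Combining this with~\eqref{eq:proj} gives
\[
\bb(T)-\bk(\Gamma_T)\le\rmL(X\to M_T)+m\log(4t\bar N)+\log(4/\eta).
\]
Finally, $\rmL(X\to M_T)\le\rmL(X\to M_S)$ for $T\subseteq S$, which proves~\eqref{eq:oneshot}.

\subsection{Proof of Theorem~\ref{thm:finite}(ii)}
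Suppose that the conditional success probability on $\cT_Q^n$ exceeds $1/n$. Restricting the source to $\cT_Q^n$ cannot increase maximal leakage. Apply Theorem~\ref{thm:oneshot}(ii) to the uniform distribution on $\cT_Q^n$. Take the indicator of excess distortion as the loss, $t=\ln(4mn)$ and $\eta=1/(4n)$. The resulting layered code fails with probability at most
\[
\Big(1+\frac1{4n}\Big)\Big(1-\frac3{4n}\Big)\le1-\frac1{2n}.
\]
Its profiles satisfy $\bb\le n\bR$ and $\lambda_S(\bb,\bk)\le nL_S+O(\log n)$.

There are at most $(\bar N+1)^m$ profiles, and $\bar N=O(n)$. Hence there are a profile $\bb$ and a set of at least $|\cT_Q^n|/(2n(\bar N+1)^m)$ sequences in $\cT_Q^n$ that have this profile and meet all distortion constraints. Let $\tX^n$ be uniform on this set. Then $V$ has marginal $Q$ and meets the distortion constraints, and $\zeta=O((\log n)/n)$. Moreover, $\hX^n_{[j]}$ is a function of $\bb([j])$ bits.

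By~\eqref{eq:single}, the vector $\ba=\bb/n+\zeta\be$ lies in $\cR(Q,\bD)$. It satisfies $\ba\le\bR+\zeta\be$. Since $\bk\le n\br$, it also satisfies $\lambda_S(\ba,\br)\le L_S+O((\log n)/n)$. All constants depend only on $\bar R$, $m$ and the alphabet sizes. For large enough $c$, we conclude that $\bL+\delta_n\one\in\cL^*(Q,\bR+\delta_n\be,\bD)$, contrary to the hypothesis.

\subsection{Proof of Corollary~\ref{cor:second}}
We use the Taylor expansion argument of Ingber and Kochman~\cite{ingber}. Let $\gamma$ be the slack at $P$. Call a type $Q$ \emph{typical} if $\|Q-P\|_\infty\le\sqrt{(\ln n)/n}$. By Hoeffding's inequality, $Q_{X^n}$ is typical with probability $1-O(n^{-2})$. For large $n$, Lemma~\ref{lem:perturb}(ii) shows that $\bR$ has slack $\gamma/2$ at every typical type.

Apply Lemma~\ref{lem:perturb}(i) to the rate vectors $\bR$ and $\bR+\delta_n\be$. This gives a constant $c_2$ such that, for every typical $Q$ and every $t$,
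\begin{align*}
\Delta(Q)\le t-c_2\delta_n&\ \Longrightarrow\ \bL+(t-\delta_n)\one\in\cL^*(Q,\bR-\delta_n\be,\bD),\\
\Delta(Q)>t+c_2\delta_n&\ \Longrightarrow\ \bL+(t+\delta_n)\one\notin\cL^*(Q,\bR+\delta_n\be,\bD).
\end{align*}
Let $p_n(t)=\Pr\{\Delta(Q_{X^n})>t\}$. Let $\epsilon_n(t)$ be the infimum of the JEP over $(n,\bR,\br)$-codes with leakages at most $n(\bL+t\one)$, taken to be $1$ if there is no such code. Theorem~\ref{thm:finite} yields
\begin{equation}\label{eq:sandwich}
p_n(t+c_2\delta_n)-O(1/n)\le\epsilon_n(t)\le p_n(t-c_2\delta_n)+O(n^{-2}).
\end{equation}
If $\bL+(t-\delta_n)\one$ has a negative entry, the upper bound is trivial, because then no typical type has $\Delta(Q)\le t-c_2\delta_n$.

For typical types, Taylor's theorem gives $\Delta(Q_{X^n})=\Delta(P)+\frac1n\sum_{i=1}^n\jmath(X_i)+O((\log n)/n)$, and $\E_P[\jmath(X)]=0$. By the Berry--Esseen theorem, uniformly in $t$,
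\[
p_n(t)=1-\Phi\big(\sqrt n\,(t-\Delta(P))/\sigma\big)+O\big((\log n)/\sqrt n\big).
\]
Substituting this into~\eqref{eq:sandwich} and inverting $\Phi$ near $1-\epsilon$ proves the corollary.

\section{Conclusion}\label{sec:end}
For a DMS with zero-distortion reproductions and strictly sufficient message rates, we determined the maximal leakage region of the successive refinement SCS for all key rates, key assignments and sets of intercepted messages. The region reflects a choice of how much of the description to place in each message. A key can protect refinement bits that are sent early, a short second message can force more leakage from the first, and a source that is not successively refinable can force a tradeoff between the two leakages. Without shared randomness, keyless layered coding followed by linear pads is optimal for every source, up to a logarithmic number of bits and a small increase in the loss.

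Three questions remain outside our results. Without slack in the message rates, we have only the outer bounds. Our one-shot converse does not cover encoders with shared randomness. Finally, the re-indexing step relies on the nested structure of the decoders, so the Gray--Wyner and multiple descriptions versions of the problem need a different argument.

\end{document}
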